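\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\XX}{\mathtt{X}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\Ded}{\mathrm{Ded}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\Pow}{\mathcal{P}}

\title{Finite Representation Theorems for Actual Powers\\
over General Concurrent Game Frames\\
with at Most Pairwise Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

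\begin{document}
\maketitle

\begin{abstract}
An actual power of a coalition is the exact set of outcomes left open by one of its joint actions. Chen, Ju and {\AA}gotnes characterized actual powers in eight classes of two-agent general concurrent game frames. They also treated finitely many agents in the four classes that do not require independence, and asked which powers arise when states and actions are both finite.

We prove a representation theorem, with bounds on the number of actions, for $n\ge2$ agents and the eight classes given by seriality, pairwise independence and determinism. Pairwise independence is ordinary independence for two agents and is weaker for more. If each coalition has at most $m$ powers at each state, then $n2^{n-1}m^{2^{n-1}-n+1}$ actions suffice. For $m\ge 10n^2$, at least $\lfloor m/8\rfloor^{2^{n-2}}$ can be necessary. The worst case is therefore $\Theta(m)$ for two agents, where the earlier construction is quadratic, and $\Theta(m^2)$ for three. For these classes and each fixed $n\ge3$, representability of finite frames is PTIME-complete and not first-order definable. It is EXPTIME-complete when $n$ varies. Full independence of three or more agents is not covered.
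\end{abstract}

\section{Introduction}

In a \emph{concurrent game frame}, agents choose actions simultaneously, and their choices constrain the next state. Such frames underlie Coalition Logic~\cite{Pauly} and Alternating-time Temporal Logic~\cite{AHK}. A joint action of a coalition leaves a certain set of next states possible. This set is an \emph{actual power} of the coalition, and its supersets are \emph{alpha powers}. Actual powers also show what an action leaves open to the other agents, which is the information used by Socially Friendly Coalition Logic~\cite{GE}.

Listing the powers of all coalitions at all states gives a \emph{neighborhood frame}. A \emph{representation theorem} says which neighborhood frames are obtained in this way. For alpha powers the answer is due to Pauly~\cite{Pauly} and to Goranko, Jamroga and Turrini~\cite{GJT}. For actual powers of individual agents, it was given by van Benthem, Bezhanishvili and Enqvist~\cite{BBE} for two agents, and by Ciardelli~\cite{Ciardelli} for finitely many.

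\medskip

Li and Ju~\cite{LJ} introduced \emph{general} concurrent game frames, in which seriality, independence of agents and determinism are optional. This gives eight classes. For two agents, Chen, Ju and {\AA}gotnes~\cite{CJA} characterized the actual powers of all coalitions in each class by a few first-order conditions. Their construction gives an agent three actions for each pair consisting of one of its powers and a power of the grand coalition included in it. With $m$ powers per coalition, this can be of order $m^2$.

In~\cite{CJA2} the same authors consider any finite number of agents. They characterize all eight classes by conditions on auxiliary indices that stand for action profiles. For the four classes without independence they obtain a condition on the powers alone, using \emph{coherent} sets of \emph{power profiles}. Among their open problems is to characterize the powers of frames with finitely many states and finitely many actions.

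This problem matters whenever neighborhood frames are used in place of games. A finite neighborhood model yields a finite game model only if the representation theorem preserves finiteness. The number of actions needed then measures how much more succinct the description by powers is.

\medskip

We solve the problem for actual powers in the classes that require at most \emph{pairwise independence}: available actions of any two agents can be performed together. These comprise all eight two-agent classes of~\cite{CJA}, the four classes without independence of~\cite{CJA2}, and four further classes for each $n\ge3$. For each of them we prove the following.
\begin{enumerate}
\item A representation theorem holds that preserves finiteness. With at most $m$ powers per coalition and state, it uses at most $n2^{n-1}m^{2^{n-1}-n+1}$ actions (Theorems~\ref{thm:having} and~\ref{thm:enough}). This is $4m$ for two agents and $12m^2$ for three.
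\item For $m\ge10n^2$, some frames need $\lfloor m/8\rfloor^{2^{n-2}}$ actions (Theorem~\ref{thm:lower}). So the exponent of $m$ is optimal for $n=2,3$ and within a factor of two for every $n$. For frames with $k$ states the worst case is $2^{\Theta(k2^n/\sqrt n)}$, provided $n\ge3$ and $k\ge4\log_2n+12$.
\item For each $n\ge3$, no finite list of first-order conditions on states and powers characterizes representability, even on finite frames. Deciding it is PTIME-complete for fixed $n\ge3$, and EXPTIME-complete when $n$ is part of the input (Theorem~\ref{thm:complexity}).
\end{enumerate}

Power profiles, the coherent core, and the characterization of the four classes without independence when the number of actions is unrestricted are due to~\cite{CJA2}. Our priority rule for actions replaces the three cyclic levels of~\cite{CJA}, and is related to the modulo games used for alpha powers~\cite{Pauly}. The problem is also close to the finite model property of the guarded fragment~\cite{Graedel,BGO,Fiuk} and, with pairwise independence, of the triguarded fragment~\cite{KRS,Fiuk}. Those results offer another route to bare finiteness, and doubly exponential model sizes are familiar there. We do not use them. Our exponent comes from a direct construction, and our lower bounds must be enforced by set inclusions alone.

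Sections~\ref{sec:prelim} and~\ref{sec:classes} fix the framework and the eight classes. Section~\ref{sec:rep} proves the representation theorems, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:complexity} the results on complexity and definability. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\AG$ is a finite set of $n\ge2$ agents, and its subsets are \textbf{coalitions}. We write $i$ for $\{i\}$, $C+i$ for $C\cup\{i\}$, and $C-i$ for $C\setminus\{i\}$. A \textbf{facet} is a coalition of size $n-1$. The facets and $\AG$ are \textbf{large}, and all other coalitions are \textbf{small}.

\subsection{Local games and actual powers}

\begin{definition}[Local games]
A \textbf{local game} over a set $\ST$ of states consists of nonempty action sets $A_i$, for $i\in\AG$, and a function $\out:\prod_{i\in\AG}A_i\to\Pow(\ST)$. A \textbf{joint action} of $C$ is an element $\sigma_C$ of $\prod_{i\in C}A_i$. Joint actions of $\AG$ are called \textbf{full}. We put
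\[
\out(\sigma_C)=\bigcup\{\out(\sigma)\mid \sigma\text{ is full and }\sigma|_C=\sigma_C\}.
\]
If this set is nonempty, then $\sigma_C$ is \textbf{available} and $\out(\sigma_C)$ is an \textbf{actual power} of $C$.
\end{definition}

The last two clauses are the GCI-condition and the ODA-condition of~\cite{CJA}. A joint action is available exactly when it extends to an available full one.

\subsection{Actual neighborhood frames}

\begin{definition}[Power systems and neighborhood frames]
A \textbf{power system} over $\ST$ is a family $N=(N_C)_{C\subseteq\AG}$ of \textbf{neighborhoods} $N_C\subseteq\Pow(\ST)$. A local game \textbf{induces} $N$ if each $N_C$ is the set of actual powers of $C$. An \textbf{actual neighborhood frame} consists of a nonempty set $\ST$ and a power system $N(s)$ over $\ST$ for each $s\in\ST$. It is \textbf{finite} if $\ST$ is.
\end{definition}

\section{General concurrent game frames and eight classes}
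\label{sec:classes}

\begin{definition}[General concurrent game frames]
A \textbf{general concurrent game frame}, or \textbf{game frame}, consists of nonempty sets $\ST$ and $\AC$ and, for each $s\in\ST$, a local game over $\ST$ in which every action set is $\AC$. An actual neighborhood frame on $\ST$ \textbf{represents} it if the local game at each $s$ induces $N(s)$.
\end{definition}

\begin{definition}[Seriality, independence and determinism]
A local game is
\begin{itemize}
\item \textbf{serial} ($\mathtt S$) if every coalition has an available joint action;
\item \textbf{independent} if $\sigma_C\cup\sigma_D$ is available whenever $C\cap D=\emptyset$ and $\sigma_C,\sigma_D$ are available;
\item \textbf{pairwise independent} ($\mathtt P$) if the preceding condition holds for singletons $C$ and $D$;
\item \textbf{deterministic} ($\mathtt D$) if every available full joint action has exactly one outcome.
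\end{itemize}
For $\XX\subseteq\{\mathtt S,\mathtt P,\mathtt D\}$, a \textbf{game $\XX$-frame} is a game frame all of whose local games have the properties in $\XX$.
\end{definition}

For two agents, pairwise independence is independence, so these are the eight classes of~\cite{CJA}. For more agents the two notions differ.

\begin{example}
Three machines share a circuit that can supply two of them. Each machine may run or stay idle. Any choices by two machines can be carried out together, but the three cannot all run.
\end{example}

\begin{fact}\label{fact:assemble}
Let a local game with the properties in $\XX$ be given at each state, and let all their action sets have size at most $\lambda$. Then some game $\XX$-frame with $|\AC|=\lambda$ induces the same power systems.
\end{fact}

\begin{proof}
Identify each action set with a subset of $\AC$, and give every new full joint action the outcome set $\emptyset$. The available joint actions and their outcomes are unchanged.
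\end{proof}

\section{Representing actual powers with few actions}
\label{sec:rep}

We define eight classes of neighborhood frames and then prove the two directions of the representation theorem. As in~\cite{CJA}, these are called \emph{havingness} and \emph{enoughness}.

\subsection{Eight classes of coherent neighborhood frames}

The next two definitions follow the approach of~\cite{CJA2}, with an added clause for $\mathtt P$.

\begin{definition}[Profiles and the core]
A \textbf{profile} of a power system $N$ assigns a nonempty set $p(C)\in N_C$ to each coalition $C$, so that $C\subseteq D$ implies $p(D)\subseteq p(C)$. We write $p\equiv_Cq$ if $p(D)=q(D)$ for all $D\subseteq C$. A set $Q$ of profiles
\begin{itemize}
\item is \textbf{supported} if for all $p\in Q$, $C\subseteq\AG$ and $t\in p(C)$ there is $q\in Q$ with $q\equiv_Cp$ and $t\in q(\AG)$;
\item \textbf{covers} $N$ if $N_C=\{p(C)\mid p\in Q\}$ for all $C$.
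\end{itemize}
Unions of supported sets are supported. The largest supported set is the \textbf{core}, $\Core(N)$.
\end{definition}

\emph{Informally, support says that the agents outside $C$ can bring about any outcome left open by $C$, without changing the power exercised by any part of $C$.}

\begin{definition}[Coherent $\XX$-frames]
A power system $N$ is \textbf{coherent} if $|N_\emptyset|\le1$ and $\Core(N)$ covers $N$. It satisfies
\begin{itemize}
\item $\mathtt S$ if every $N_C$ is nonempty;
\item $\mathtt P$ if for all agents $i\ne j$, all $X\in N_i$ and all $Y\in N_j$, some $p\in\Core(N)$ has $p(i)=X$ and $p(j)=Y$;
\item $\mathtt D$ if every member of $N_\AG$ is a singleton.
\end{itemize}
A \textbf{coherent $\XX$-frame} is an actual neighborhood frame in which every $N(s)$ is coherent and satisfies the conditions in $\XX$.
\end{definition}

For two agents, these are the classes of~\cite{CJA}.

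\begin{fact}\label{fact:two}
Let $\AG=\{a,b\}$. A power system $N$ is coherent if and only if, for all $C\subseteq D$:
\textup{(i)} $|N_\emptyset|\le1$;
\textup{(ii)} $\emptyset\notin N_C$;
\textup{(iii)} each member of $N_D$ is included in a member of $N_C$;
\textup{(iv)} each member of $N_C$ is a union of members of $N_D$.
In that case $\mathtt P$ holds if and only if $X\cap Y$ includes a member of $N_\AG$ for all $X\in N_a$ and $Y\in N_b$.
\end{fact}

\begin{proof}
If $N$ is coherent, (i)--(iii) are immediate. For (iv), let $p\in\Core(N)$ and $t\in p(C)$. A supporting profile $q$ has $t\in q(D)\subseteq q(C)=p(C)$.

Assume (i)--(iv). By (i)--(iii), each $Z\in N_\AG$ is $p(\AG)$ for some profile $p$, and $p(a)\in N_a$ and $p(b)\in N_b$ may be any members that include $Z$. By (iv), whenever $t\in X\in N_C$, there is $Z\in N_\AG$ with $t\in Z\subseteq X$. So the set of all profiles is supported, and by (ii) it covers $N$. The last assertion follows because every profile is in the core.
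\end{proof}

The next fact says that the core can be tested one facet at a time. It allows an action to handle all large coalitions with a single set.

\begin{fact}\label{fact:glue}
Let $r$ be a profile of $N$. If for each facet $F$ there is $p_F\in\Core(N)$ with $r\equiv_Fp_F$, then $r\in\Core(N)$.
\end{fact}

\begin{proof}
We check that $\Core(N)\cup\{r\}$ is supported. Let $t\in r(C)$. If $C=\AG$, use $r$ itself. Otherwise $C$ lies in a facet $F$, and a core profile that supports $p_F$ at $C$ and $t$ also supports $r$.
\end{proof}

\subsection{Representation theorems for actual powers}

Fix $\XX\subseteq\{\mathtt S,\mathtt P,\mathtt D\}$.

\begin{theorem}[Havingness]\label{thm:having}
An actual neighborhood frame that represents a game $\XX$-frame is a coherent $\XX$-frame.
\end{theorem}

\begin{proof}
Let a local game induce $N$. The empty coalition has one joint action, so $|N_\emptyset|\le1$. Each available full joint action $\sigma$ has a profile, given by $p_\sigma(C)=\out(\sigma|_C)$. These profiles cover $N$. They form a supported set, since any $t\in\out(\sigma|_C)$ is an outcome of a full $\sigma'$ with $\sigma'|_C=\sigma|_C$, and then $p_{\sigma'}\equiv_Cp_\sigma$. So they lie in the core, and $N$ is coherent.

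Conditions $\mathtt S$ and $\mathtt D$ transfer directly. Suppose the game is pairwise independent, and let $X=\out(\sigma_i)$ and $Y=\out(\sigma_j)$ be powers of distinct agents. Extend $\sigma_i\cup\sigma_j$ to an available full $\sigma$. Then $p_\sigma$ witnesses $\mathtt P$.
\end{proof}

Let $\Ded(r)$ be the number of downward closed families of subsets of an $r$-element set.

\begin{theorem}[Enoughness with few actions]\label{thm:enough}
Every coherent $\XX$-frame represents a game $\XX$-frame with the following properties, for all positive integers $m$ and $k$.
\begin{enumerate}
\item If $|N_C(s)|\le m$ for all $C$ and $s$, then $|\AC|\le n2^{n-1}m^{2^{n-1}-n+1}$.
\item If $|\bigcup N_\emptyset(s)|\le k$ for all $s$, then $|\AC|\le n2^{n-1}\Ded(n-1)^k$.
\item If $n=2$, then agent $i$ has at most $2(|N_i(s)|+|N_\AG(s)|)$ available actions at $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
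\textbf{Analysis of the task.}
By Fact~\ref{fact:assemble}, it is enough to fix a state and build a local game that induces $N=N(s)$, has the properties in $\XX$, and has action sets within the stated bounds.

\medskip\noindent\textbf{The trivial case.}
If $N_\emptyset=\emptyset$, there are no profiles, so every $N_C$ is empty. Give each agent one action, and let the outcome set be empty. From now on $N_\emptyset=\{W\}$, so $\Core=\Core(N)$ is nonempty. Fix a linear order of the agents and a well-order of each $N_C$.

\medskip\noindent\textbf{Step 1: actions.}
Let $i$ be an agent, $F\ni i$ a large coalition, and $p\in\Core$. The \textbf{request} $\rho^i_{p,F}$ is the function on coalitions $C\ni i$ given by
\[
\rho^i_{p,F}(C)=
\begin{cases}
p(C)&\text{if $C$ is small},\\
p(F)&\text{if $C$ is large}.
\end{cases}
\]
An action of $i$ is a pair $(\varepsilon_i,\rho_i)$, where $\varepsilon_i:\AG-i\to\{0,1\}$ and $\rho_i$ is a request of $i$.

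\medskip\noindent\textbf{Step 2: leaders.}
Let $\sigma_C$ be a joint action with $C\neq\emptyset$. For $i<j$ in $C$, say that $i$ \textbf{beats} $j$ if $\varepsilon_i(j)=\varepsilon_j(i)$, and that $j$ beats $i$ otherwise. The \textbf{leader} of $\sigma_C$ is the member who beats all other members. If there is none, it is the least member.

\emph{An agent who joins a given joint action can always choose its bits so as to beat everybody already present.}

\medskip\noindent\textbf{Step 3: labels.}
We define $\lab(\sigma_C)\subseteq\ST$ by recursion on $|C|$. The empty joint action has label $W$. For $C\ne\emptyset$, the \textbf{menu} of $\sigma_C$ is
\[
\{p(C)\mid p\in\Core\text{ and }p(D)=\lab(\sigma_C|_D)\text{ for all }D\subsetneq C\}.
\]
Let $H=\rho_i(C)$, where $i$ is the leader of $\sigma_C$. The label is given by the first rule that applies:
\begin{enumerate}
\item[(L1)] $H$, if $H$ is on the menu;
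\item[(L2)] the first superset of $H$ on the menu, if there is one;
\item[(L3)] the first set on the menu, if the menu is nonempty;
\item[(L4)] $\emptyset$.
\end{enumerate}
The local game is defined by $\out(\sigma)=\lab(\sigma)$ for full $\sigma$.

Say that $\sigma_C$ \textbf{follows} $p$ if $\lab(\sigma_C|_D)=p(D)$ for all $D\subseteq C$. By the definition of menus,
\begin{equation}\label{eq:follow}
\lab(\sigma_C)\ne\emptyset\quad\text{if and only if}\quad\sigma_C\text{ follows some }p\in\Core.
\end{equation}

\noindent\textbf{Extension claim.}
\emph{If $C\ne\AG$ and $\sigma_C$ follows $q\in\Core$, then $\sigma_C$ has a full extension $\sigma$ with $\lab(\sigma)=q(\AG)$.}

Add the missing agents one at a time. Each new agent $i$ makes the request $\rho^i_{q,\AG}$ and beats all agents already present. Call the result $\sigma$. If $D\not\subseteq C$, the leader of $\sigma|_D$ is the member of $D$ added last.

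First, $\lab(\sigma|_D)=q(D)$ for every small $D$, by induction on $|D|$. For $D\subseteq C$ this is the assumption. Otherwise $q(D)$ is on the menu by the induction hypothesis, and the leader requests it.

Next let $F$ be a facet. If $F=C$, its label is $q(F)$. Otherwise $F\not\subseteq C$, and the leader requests $q(\AG)$. All proper subsets of $F$ are small, so the superset $q(F)$ of $q(\AG)$ is on the menu. Hence (L1) or (L2) applies. In every case $\lab(\sigma|_F)\supseteq q(\AG)$, and by~\eqref{eq:follow} the joint action $\sigma|_F$ follows a core profile.

Put $r(D)=\lab(\sigma|_D)$ for $D\ne\AG$, and $r(\AG)=q(\AG)$. On the subsets of each facet, $r$ agrees with a core profile. Also $r(\AG)\subseteq r(D)$ for all $D$. So $r$ is a profile, and $r\in\Core$ by Fact~\ref{fact:glue}. Thus $q(\AG)$ is on the menu of $\sigma$. The leader requests it, which proves the claim.

\medskip\noindent\textbf{Labels are outcome sets.}
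We show that $\out(\sigma_C)=\lab(\sigma_C)$ for every joint action. We may assume $C\ne\AG$. Let $t\in\lab(\sigma)$ for a full extension $\sigma$ of $\sigma_C$. By~\eqref{eq:follow}, $\sigma$ follows a profile $p$, so $t\in p(\AG)\subseteq p(C)=\lab(\sigma_C)$.

Conversely, let $t\in\lab(\sigma_C)$. Then $\sigma_C$ follows some $p\in\Core$. Choose $q\in\Core$ with $q\equiv_Cp$ and $t\in q(\AG)$. Since $\sigma_C$ also follows $q$, the extension claim gives $t\in\out(\sigma_C)$.

\medskip\noindent\textbf{The game induces $N$.}
A nonempty label of a joint action of $C$ belongs to $N_C$. For the converse, let $X\in N_C$, and choose $p\in\Core$ with $p(C)=X$. If $C=\AG$, apply the extension claim to $p$ and the empty joint action. If $C$ is small, let each $i\in C$ make the request $\rho^i_{p,\AG}$. If $C$ is a facet, let each $i\in C$ make the request $\rho^i_{p,C}$. In both cases every member of every $D\subseteq C$ requests $p(D)$ at $D$. By induction and (L1), the resulting joint action follows $p$, whatever its bits. Its label is therefore $X$.

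\medskip\noindent\textbf{The game has the properties in $\XX$.}
Since the game induces $N$, it is serial or deterministic whenever $N$ satisfies $\mathtt S$ or $\mathtt D$, respectively. Suppose that $N$ satisfies $\mathtt P$, and let $\sigma_i,\sigma_j$ be available actions of distinct agents. Their labels lie in $N_i$ and $N_j$. By $\mathtt P$, the menu of $\sigma_i\cup\sigma_j$ is nonempty. So this joint action has a nonempty label and is available.

\medskip\noindent\textbf{Counting the actions.}
Agent $i$ has $2^{n-1}$ choices of bits. It belongs to $n$ large coalitions and $2^{n-1}-n$ small ones. The request $\rho^i_{p,F}$ is determined by $p(F)$ and the values $p(C)$ at small $C\ni i$. Hence
\[
|A_i|\le2^{n-1}\Bigl(\sum_{F\ni i\text{ large}}|N_F|\Bigr)\prod_{C\ni i\text{ small}}|N_C|.
\]
This gives items 1 and 3. The request is also determined by $F$ and the families $\{E\subseteq\AG-i\mid t\in p(E+i)\}$, for $t\in W$. These families are downward closed, which gives item 2.
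\end{proof}

\begin{corollary}[Finite representation]\label{cor:finite}
An actual neighborhood frame represents a game $\XX$-frame with finitely many states and finitely many actions if and only if it is a finite coherent $\XX$-frame.
\end{corollary}

\paragraph{Remark.}
The construction need not give full independence. When $|C|\ge3$, the labels of the proper subcoalitions of $C$ are chosen by several leaders. They may belong to no common core profile, and then the menu is empty.

\section{Lower bounds on the number of actions}
\label{sec:lower}

We first give a way of building coherent systems in which support has to be checked only for some of the states. It is used again in Section~\ref{sec:complexity}.

\subsection{Skeletons and their completions}

\begin{definition}[Skeletons]
Let $W$ be the disjoint union of a finite nonempty set $K$ of \textbf{commands} and a finite set $B$ of \textbf{markers}, with a distinguished marker $\star$. A \textbf{skeleton} is a power system $M$ over $W$ such that
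\begin{itemize}
\item $M_\emptyset=\{W\}$ and $M_\AG=\{\{\kappa\}\mid\kappa\in K\}$;
\item each member of each $M_C$ contains a command;
\item each member of $M_i$ contains $\star$, for every agent $i$.
\end{itemize}
Its \textbf{completion} $\widehat M$ is obtained by adding the set $B$ to each $M_i$, and adding all sets $\{t\}$ with $t\in B$ to each $M_C$ with $|C|\ge2$. The \textbf{frame of $M$} has state set $W$ and the system $\widehat M$ at every state. A set of profiles is \textbf{$K$-supported} if it meets the support condition for all $t\in K$.
\end{definition}

\begin{lemma}\label{lem:skeleton}
Let $M$ be a skeleton.
\begin{enumerate}
\item A profile $p$ of $\widehat M$ with $p(\AG)\subseteq K$ is a profile of $M$.
\item $\widehat M$ is coherent if and only if some $K$-supported set of profiles of $M$ covers $M$. In that case $\widehat M$ satisfies $\mathtt S$, $\mathtt P$ and $\mathtt D$.
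\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every value of $p$ contains a command, and no added set does.

(2) Let $\widehat M$ be coherent, and let $Q$ consist of its core profiles with $p(\AG)\subseteq K$. They are profiles of $M$ by (1). Since $\widehat M_\AG$ consists of singletons, $Q$ is $K$-supported. Given $X\in M_C$, take a core profile with $p(C)=X$ and apply support to a command in $X$. This gives $q\in Q$ with $q(C)=X$. So $Q$ covers $M$.

Conversely, let $Q$ be $K$-supported and cover $M$. Let $Q'$ be the set of profiles $p$ of $\widehat M$ with the following property: whenever $p(C)$ contains a command, $p\equiv_Cq$ for some $q\in Q$. Clearly $Q\subseteq Q'$.

To see that $Q'$ is supported, let $p\in Q'$ and $t\in p(C)$. If $t\in K$, then $Q$ supplies a supporting profile. If $t\in B$, put
\[
q(D)=
\begin{cases}
p(D)&\text{if }D\subseteq C,\\
B&\text{if }D\not\subseteq C\text{ and }|D|=1,\\
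\{t\}&\text{otherwise}.
\end{cases}
\]
All these sets contain $t$, and $q(\emptyset)=W$, so $q$ is a profile. Its new values contain no command, so $q\in Q'$. Moreover $q\equiv_Cp$ and $t\in q(\AG)$.

Taking $C=\emptyset$ in this construction shows that $Q'$ also covers the added sets. So $\widehat M$ is coherent. Conditions $\mathtt S$ and $\mathtt D$ are clear. For $\mathtt P$, let $X\in\widehat M_i$ and $Y\in\widehat M_j$ with $i\neq j$. Assign $W$ to $\emptyset$, $X$ to $i$, $Y$ to $j$, $B$ to the other agents, and $\{\star\}$ to all remaining coalitions. This is a profile. It belongs to $Q'$ because $Q$ covers $M$.
\end{proof}

\subsection{Frames that need many actions}

\begin{theorem}[Lower bounds]\label{thm:lower}
In each case below there is a finite coherent $\{\mathtt S,\mathtt P,\mathtt D\}$-frame for $n$ agents such that every game frame it represents satisfies the stated inequality.
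\begin{enumerate}
\item For $n\ge2$ and $m\ge10n^2$: all neighborhoods have size at most $m$, and
\[
|\AC|\ge\lfloor m/8\rfloor^{2^{n-2}}.
\]
\item For $n\ge3$ and $k\ge4\log_2n+12$: there are at most $k$ states, and
\[
\log_2|\AC|\ge\Bigl\lfloor\frac{k-5}4\Bigr\rfloor\binom{n-2}{\lfloor n/2\rfloor-1}.
\]
\end{enumerate}
\end{theorem}

We use a theorem of Maurer and Rhodes~\cite{MR}: if $\Gamma$ is a finite nonabelian simple group, then every function $\Gamma\to\Gamma$ is given by a group word in one variable with constants from $\Gamma$.

\begin{proof}
Choose two agents $a,b$, and let $R=\AG\setminus\{a,b\}$.

\emph{The idea is to hold the actions of $R$ fixed. An action of $a$ then stores a vector, with one entry for each of many coalitions $E+a$, where $E\subseteq R$. Each command forces $b$ to have an action that stores a modified vector, and conversely. In the end all vectors must occur.}

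\medskip\noindent\textbf{Step 1: four operations on vectors.}
Let $\mathcal E$ be a family of proper subsets of $R$, and let $h\ge1$ and $v\ge\max(5,n)$ be integers. Put $d=\lceil\log_2v\rceil$, and choose $V\subseteq\{0,1\}^d$ of size $v$. The alternating group $\Gamma$ on $V$ is nonabelian, simple and transitive, and it has two generators $\gamma_1,\gamma_2$. Since $|\Gamma|\ge n!/2\ge2^{n-2}$, we can choose distinct elements $\delta_E\in\Gamma$ for $E\in\mathcal E$.

The group $\Gamma^{\mathcal E}$ acts coordinatewise on $V^{\mathcal E}$. Let $\pi_0$ be its identity, let $\pi_1,\pi_2$ be the constant tuples with entries $\gamma_1,\gamma_2$, and let $\pi_3=(\delta_E)_{E\in\mathcal E}$. These elements generate $\Gamma^{\mathcal E}$. Indeed, $\pi_1$ and $\pi_2$ generate all constant tuples. Given $(\eta_E)_{E\in\mathcal E}$, the Maurer--Rhodes theorem provides a word that maps each $\delta_E$ to $\eta_E$, and we evaluate it at $\pi_3$. Since the group is finite and acts transitively,
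\begin{equation}\label{eq:transitive}
\text{the only nonempty subset of $V^{\mathcal E}$ closed under $\pi_0,\dots,\pi_3$ is $V^{\mathcal E}$.}
\end{equation}

\noindent\textbf{Step 2: the skeleton.}
Let $K$ be the disjoint union of sets $K_0,\dots,K_3$ of size $h$. For each $e\in\{|E|\mid E\in\mathcal E\}$ and $i\in\{a,b\}$, take a set of markers
\[
B_{e,i}=\{(e,i)\}\times\{1,\dots,d\}\times\{0,1\}.
\]
For $w\in V$, let $\code_{e,i}(w)=\{((e,i),j,w_j)\mid1\le j\le d\}$. No code includes another. Let $B$ consist of $\star$ and all these markers. For $E\subseteq R$, let $U_E$ consist of $\star$ and the markers in the sets $B_{e,i}$ with $e>|E|$.

For $x,y\in V^{\mathcal E}$ and $E\in\mathcal E$, with $e=|E|$, put
\[
X_E(x)=K\cup U_E\cup\code_{e,a}(x_E)\cup B_{e,b},\qquad
Y_E(y)=K\cup U_E\cup B_{e,a}\cup\code_{e,b}(y_E).
\]
For the other $E\subseteq R$, put $X_E(x)=Y_E(y)=K\cup U_E$. For $\kappa\in K_\mu$ and $x\in V^{\mathcal E}$, define $p=p_{\kappa,x}$ by $p(\AG)=\{\kappa\}$ and, for $E\subseteq R$,
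\begin{gather*}
p(E)=W,\qquad p(E+a)=X_E(x),\qquad p(E+b)=Y_E(\pi_\mu x),\\
p(E+a+b)=K_\mu\cup\bigl(B\cap X_E(x)\cap Y_E(\pi_\mu x)\bigr)\quad\text{if }E\ne R.
\end{gather*}
This assignment reverses inclusions. For a fixed $E$ this is clear. For $E\subsetneq E'$ it follows because all markers in $X_{E'}(x)$ and $Y_{E'}(y)$ lie in $U_E$. Let $M_C$ be the set of all values $p_{\kappa,x}(C)$. Then $M$ is a skeleton.

Every profile $p$ of $M$ has the form $p_{\kappa,x}$. To see this, let $p(\AG)=\{\kappa\}$ with $\kappa\in K_\mu$. For $E\ne R$, the set $p(E+a+b)$ contains $\kappa$, so its commands are exactly those in $K_\mu$. If $E\in\mathcal E$, it therefore includes the codes of some $x_E\in V$ and of the image of $x_E$ under the $E$-th entry of $\pi_\mu$. The sets $p(E+a)$ and $p(E+b)$ include these codes, and so are determined. At all other coalitions no choice remains.

\medskip\noindent\textbf{Step 3: coherence.}
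The set of all $p_{\kappa,x}$ covers $M$. We check that it is $K$-supported. Let $\kappa\in K_\mu$ and $\kappa'\in K_{\mu'}\cap p_{\kappa,x}(C)$. The case $C=\AG$ is trivial. If $b\notin C$, use $p_{\kappa',x}$. If $a\notin C$, use $p_{\kappa',x'}$ with $x'=\pi_{\mu'}^{-1}\pi_\mu x$. If $a,b\in C\ne\AG$, then $\mu'=\mu$, and we use $p_{\kappa',x}$. By Lemma~\ref{lem:skeleton}, the frame of $M$ is a coherent $\{\mathtt S,\mathtt P,\mathtt D\}$-frame.

\medskip\noindent\textbf{Step 4: every local game inducing $\widehat M$ has $|A_b|\ge hv^{|\mathcal E|}$.}
By Lemma~\ref{lem:skeleton}(1) and Step~2, a full joint action whose outcome is a command $\kappa$ has a profile of the form $p_{\kappa,x}$. Fix one such joint action $\sigma$. Say that an action $\alpha$ of $a$ \emph{stores} $x$ if $\out(\sigma|_E\cup\alpha)=X_E(x)$ for all $E\subseteq R$. Say that an action $\beta$ of $b$ stores $y$ if $\out(\sigma|_E\cup\beta)=Y_E(y)$ for all $E\subseteq R$. An action stores at most one vector, and the action of $a$ in $\sigma$ stores one.

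Suppose that $\alpha$ stores $x$, and let $\kappa\in K_\mu$. Since $\kappa\in X_R(x)$, there is an action $\beta$ of $b$ with $\out(\sigma|_R\cup\alpha\cup\beta)=\{\kappa\}$. The profile of this joint action is $p_{\kappa,x'}$ for some $x'$, and $x'=x$ because $\alpha$ stores $x$. So $\beta$ stores $\pi_\mu x$. In the same way, using a command in $K_0$, every vector stored by an action of $b$ is stored by an action of $a$.

By~\eqref{eq:transitive}, every $x\in V^{\mathcal E}$ is stored by some action $\alpha$ of $a$. Applied to this $\alpha$, the $h$ commands in $K_0$ give $h$ different actions of $b$ that store $x$. Hence $|A_b|\ge hv^{|\mathcal E|}$.

\medskip\noindent\textbf{Step 5: the parameters.}
For item 1, let $\mathcal E$ contain all $2^{n-2}-1$ proper subsets of $R$, and let $h=v=\lfloor m/8\rfloor$. Then $v\ge\max(5,n^2)$. Since $d\le\sqrt v+2$ and $n-2\le\sqrt v-2$, we have $|B|=1+4d(n-2)\le4v$. Also $|M_C|\le4v$ for all $C$. So $|\widehat M_C|\le8v\le m$, and Step~4 gives $v^{2^{n-2}}$ actions.

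For item 2, let $\mathcal E$ contain the subsets of $R$ of size $\lfloor n/2\rfloor-1$. They are proper because $n\ge3$. Let $h=1$, $d=\lfloor(k-5)/4\rfloor$ and $v=2^d$. Then $d\ge(k-8)/4\ge\log_2n+1$, so $v\ge2n\ge6$. There are $4d+5\le k$ states, and Step~4 gives $2^{d|\mathcal E|}$ actions.
\end{proof}

Let $f_\XX(n,m)$ be the least number of actions that suffices for a representation, within the game $\XX$-frames, of every coherent $\XX$-frame with $n$ agents and neighborhoods of size at most $m$. Define $g_\XX(n,k)$ likewise for frames with at most $k$ states.

\begin{corollary}\label{cor:tight}
For every $\XX$, we have $f_\XX(2,m)=\Theta(m)$ and $f_\XX(3,m)=\Theta(m^2)$. Moreover, with absolute implied constants,
\begin{align*}
\log f_\XX(n,m)&=\Theta(2^n\log m)&&\text{for }n\ge2,\ m\ge10n^2,\\
\log g_\XX(n,k)&=\Theta(k2^n/\sqrt n)&&\text{for }n\ge3,\ k\ge4\log_2n+12.
\end{align*}
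\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:enough} and~\ref{thm:lower}. For the last line, use Hansel's bound $\Ded(r)\le3^{\binom r{\lfloor r/2\rfloor}}$~\cite{Hansel} and the estimate $\binom r{\lfloor r/2\rfloor}=\Theta(2^r/\sqrt r)$.
\end{proof}

\section{Recognizing representable frames}
\label{sec:complexity}

The core is a greatest fixed point, whereas the two-agent conditions of Fact~\ref{fact:two} are first-order. We show that from three agents on, first-order conditions cannot suffice.

For this purpose we view a neighborhood frame as a structure with two sorts: the states, and the sets that occur in some neighborhood. Its relations are $t\in X$ and $X\in N_C(s)$, one for each $C$. All conditions of~\cite{CJA} are first-order in this language. For example, (iv) says that whenever $t\in X\in N_C(s)$, some $Z\in N_D(s)$ has $t\in Z\subseteq X$. As input to an algorithm, a finite frame is given by listing $N_C(s)$ for all $C$ and $s$.

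\begin{theorem}\label{thm:complexity}
Fix $\XX\subseteq\{\mathtt S,\mathtt P,\mathtt D\}$, and consider the class of finite actual neighborhood frames that represent a game $\XX$-frame.
\begin{enumerate}
\item For each fixed $n\ge3$, membership is PTIME-complete under logarithmic space reductions.
\item For each fixed $n\ge3$, no first-order sentence defines the class among finite frames.
\item When $n$ is part of the input, membership is EXPTIME-complete.
\end{enumerate}
\end{theorem}

We use an intermediate problem. A \textbf{program} of length $\ell$ over a finite nonempty alphabet $\Sigma$ is a finite directed multigraph with vertex layers $0,\dots,\ell$. Each arc goes from some layer $j-1$ to layer $j$, is called a \emph{$j$-arc}, and carries a pair of letters. The program defines the relation consisting of the pairs $(x,y)\in\Sigma^\ell\times\Sigma^\ell$ spelled by paths of length $\ell$.

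An \textbf{instance} consists of a set $\Sigma_0\subseteq\Sigma$ of \textbf{safe} letters and a finite nonempty family of programs of length $\ell$. Their relations $T_\kappa$, for $\kappa\in K$, must be total: every word has a successor. A set $J\subseteq\Sigma^\ell$ is \textbf{invariant} if each word in $J$ has a $T_\kappa$-successor in $J$ for each $\kappa$. The instance is \textbf{positive} if there is a nonempty invariant set $J\subseteq\Sigma_0^\ell$.

\begin{lemma}\label{lem:reduction}
Let $n\ge3$. From an instance of length $\ell=2^{n-3}$ one can compute, in polynomial time, a skeleton for $n$ agents whose completion is coherent if and only if the instance is positive. For fixed $n$, logarithmic space suffices.
\end{lemma}

\begin{proof}
\textbf{Step 1: making the relations symmetric.}
Replace $\Sigma$ by $\Sigma\times\{0,1\}$ and $\Sigma_0$ by $\Sigma_0\times\{0,1\}$. The \emph{phase} of a new word $x$ is the bit in its first letter, and $\bar x$ is its projection to $\Sigma^\ell$. For $e\in\{0,1\}$, let $T_{\kappa,e}$ relate, in both directions,
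\begin{itemize}
\item any two words of phase $1-e$;
\item a word $x$ of phase $e$ and a word $y$ of phase $1-e$, provided $(\bar x,\bar y)\in T_\kappa$.
\end{itemize}
These relations are symmetric and total. They have programs of polynomial size, since disjoint unions of programs define unions of relations. The preimage of an old invariant set is invariant. The projection of a new invariant set is also invariant: for a word of phase $e$, use $T_{\kappa,e}$. So positivity is unchanged.

We return to the notation $\Sigma,\Sigma_0,K,T_\kappa$, now with symmetric relations. We delete all arcs that lie on no path of length $\ell$.

\medskip\noindent\textbf{Step 2: tokens.}
Choose three agents $a,b,c$. List the subsets of $\AG\setminus\{a,b,c\}$ as $E_1,\dots,E_\ell$, so that consecutive sets differ in one agent (a Gray code). Give each nonempty coalition $C$ its own copy $L_C$ of a set of \emph{tokens}:
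\[
\begin{array}{l|l}
\text{coalition }C&\text{tokens}\\\hline
E_j&\text{a single token}\\
E_j+a,\ \ E_j+b&\text{the letters in }\Sigma\\
E_j+a+b&\text{pairs of a command $\kappa\in K$ and a $j$-arc of program }\kappa\\
E_j+c,\ \ E_j+a+c,\ \ E_j+b+c&\text{the flags $0$ and $1$}\\
E_j+a+b+c&\text{the commands }\kappa\in K.
\end{array}
\]
Identify $L_\AG$ with $K$. For $u\in L_C$ and $u'\in L_{C+i}$, where $i\notin C$, write $u\to u'$ if all of the following hold.
\begin{enumerate}
\item[(a)] If both tokens carry commands, these are equal.
\item[(b)] If one carries a $j$-arc and the other a $(j+1)$-arc, the first arc ends where the second starts.
\item[(c)] If $u$ is a letter and $u'$ carries an arc, then $u$ is the first letter on that arc when $a\in C$, and the second when $b\in C$.
\item[(d)] If both tokens are flags, they are equal.
\item[(e)] If $u$ is a letter and $u'$ is the flag $1$, then $u$ is safe.
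\end{enumerate}
The markers are $\star$ and all tokens outside $L_\AG$. For $\kappa\in L_\AG$, put $[\kappa]=\{\kappa\}$. For any other token $u$, let $[u]$ consist of $\star$, $u$, and all tokens reachable from $u$ along $\to$. Put $M_\emptyset=\{W\}$ and $M_C=\{[u]\mid u\in L_C\}$ for $C\neq\emptyset$.

Distinct tokens give distinct sets. For $u\in L_C$ and $u'\in L_{C+i}$, we have $[u']\subseteq[u]$ exactly when $u\to u'$. So a profile of $M$ is a choice of one token for each nonempty coalition that respects $\to$. By (a)--(e), it amounts to the following data:
\begin{itemize}
\item a command $\kappa$;
\item a path of length $\ell$ in program $\kappa$, spelling some $(x,y)\in T_\kappa$;
\item a flag, which may be $1$ only if $x,y\in\Sigma_0^\ell$.
\end{itemize}
By totality, symmetry and the deletion of useless arcs, every token other than a flag $1$ occurs in a profile with flag $0$. A flag $1$ reaches every command, through the flag $1$ of $\AG-a$ or of $\AG-b$. Hence every $[u]$ contains a command, and $M$ is a skeleton.

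There are $8\ell$ coalitions, so the construction takes polynomial time. For fixed $n$, all paths involved have bounded length, and logarithmic space suffices.

\medskip\noindent\textbf{Step 3: correctness.}
We apply Lemma~\ref{lem:skeleton}(2). Suppose that $J\subseteq\Sigma_0^\ell$ is nonempty and invariant. Let $Q$ consist of all profiles with flag $0$, and all profiles with flag $1$ and $x,y\in J$. Then $Q$ covers $M$.

Let $p\in Q$ and $\kappa'\in K\cap p(C)$. If $a,b\in C$, then $\kappa'$ is the command of $p$ by (a), and $p$ supports itself. If $b\notin C$, the values of $p$ on subsets of $C$ depend only on $x$ and the flag. Keep these, and choose a path of program $\kappa'$ spelling some $(x,y')$, with $y'\in J$ if the flag is $1$. The case $a\notin C$ is the same, by symmetry of $T_{\kappa'}$. So $Q$ is $K$-supported.

Conversely, let $Q$ be $K$-supported and cover $M$. Let $J$ be the set of words that occur as $x$ or $y$ in a member of $Q$ with flag $1$. Then $J\subseteq\Sigma_0^\ell$, and $J$ is nonempty because $Q$ covers $M$. Let $p\in Q$ have flag $1$ and words $x,y$, and let $\kappa'\in K$. We have $\kappa'\in p(\AG-b)$. A supporting profile has the same $x$, flag $1$ and command $\kappa'$. It therefore gives a $T_{\kappa'}$-successor of $x$ in $J$. For $y$, use $\AG-a$ and symmetry. So $J$ is invariant.
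\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\textbf{Upper bounds.}
By Theorems~\ref{thm:having} and~\ref{thm:enough}, we must test for a coherent $\XX$-frame. At each state, list all profiles and repeatedly delete any that lacks support among those remaining. No core profile is ever deleted, and the final set is supported, so it is the core. The conditions can then be checked directly. There are at most $\prod_C|N_C(s)|$ profiles. This is polynomial in the input size for fixed $n$, and at most exponential in general.

For the lower bounds, note that the frame of a skeleton represents a game $\XX$-frame exactly when the completion is coherent. This follows from Lemma~\ref{lem:skeleton}(2) and the representation theorems.

\medskip\noindent\textbf{PTIME-hardness.}
Evaluating monotone Boolean circuits with binary gates is PTIME-complete under logarithmic space reductions~\cite{Goldschlager}. Given such a circuit with values at its inputs, let $\Sigma$ be its set of nodes. All letters except the false inputs are safe. We use three relations on words of length $2^{n-3}$, which constrain only the first letters. The relation $T_0$ leads from every node to the output. For $j=1,2$, the relation $T_j$ leads from a conjunction to its $j$-th argument, from a disjunction to either argument, and from an input to itself.

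If the output is true, the words made of true nodes form a nonempty invariant set of safe words. Conversely, in any such set all first letters are true nodes, by induction on depth, and $T_0$ puts the output among them. Lemma~\ref{lem:reduction} now gives item 1.

\medskip\noindent\textbf{No first-order definition.}
For each $r$, take a monotone circuit of size $O(r)$ that computes the parity of $r$ bits from these bits and their negations. Apply the preceding reduction. The tokens do not depend on the values of the bits, which enter only through condition (e). So the states, and the indexed list of powers of each coalition, are the same for all values.

The statement $u'\in[u]$ is a disjunction over polynomially many sequences of at most $n$ tokens. Each disjunct is a conjunction of constants, input bits and negated input bits. Equality of powers can be expressed through membership. Expanding its quantifiers, a defining sentence would thus give circuits for parity of constant depth, unbounded fan-in and size polynomial in $r$. No such circuits exist~\cite{FSS}. This proves item 2.

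\medskip\noindent\textbf{EXPTIME-hardness.}
By~\cite{CKS}, every language in EXPTIME is accepted by an alternating machine in polynomial space. We may assume that the machine has one tape, has two moves in each nonhalting configuration, and halts on all branches. Given an input, write configurations as words of length $\ell$ over a fixed alphabet, where $\ell$ is a power of two of polynomial size. The letters carrying the rejecting state are the only unsafe ones.

Let $T_0$ lead from every word to the initial configuration. For $j=1,2$, let $T_j$ make the $j$-th move from a universal configuration, and either move from an existential one. It relates to themselves the halting configurations, the words that are not configurations, and the configurations with a move off the tape. Finite automata reading two words in parallel recognize $T_1$ and $T_2$. So all three relations have programs of size $O(\ell)$.

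The configurations reachable from the initial one form a finite acyclic graph. If the input is accepted, those among them from which the machine accepts form a nonempty invariant set of safe words. Conversely, any such set contains the initial configuration. By induction on height, the machine accepts from every reachable configuration in the set. Lemma~\ref{lem:reduction}, with $n=3+\log_2\ell$, gives item 3.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

For any finite number $n\ge2$ of agents and any combination of seriality, pairwise independence and determinism, a finite neighborhood frame that comes from a game frame comes from a finite one. For the two-agent classes of~\cite{CJA}, the number of actions can be linear in the number of powers. For three agents the worst case is quadratic, and no first-order characterization exists. As $n$ grows, a number of states logarithmic in $n$ can force a number of actions doubly exponential in $n$.

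Two quantitative questions remain. For $n\ge4$, the optimal exponent of $m$ lies between $2^{n-2}$ and $2^{n-1}-n+1$, so between $4$ and $5$ in the first open case. We also do not know whether the estimate for $g_\XX(n,k)$ holds for a fixed number of states. Full independence of three or more agents lies outside the results of this paper.

\end{document}
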